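# Log-Scale Quantization Rules Out the Accelerated Rate: A Lower Bound for Distributed First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-scale quantizers, including floating-point formats, have small relative error at every magnitude. This paper proves that they nevertheless change the exponent of smooth convex optimization. Suppose that gradients are rounded coordinatewise by a fixed, known log-scale quantizer of level $\rho\le1$. In sufficiently high dimension, every method with bounded iterates has worst-case optimality gap at least $cLR^2N^{-2+\gamma}$ after $N$ rounds. Here $L$ is the smoothness constant, $R$ bounds the initial distance to a minimizer, $c>0$ is absolute, and $\gamma=c\rho^2/\ln(e/\rho)$. The method may be randomized and may use any number of nodes, any network, and unlimited memory. Hence no fixed precision gives Nesterov's rate $LR^2/N^2$, even with correct rounding. Stochastic rounding to the same grid does give that rate, so the two rounding rules are polynomially separated.

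**Note to Practitioners.** Workers in a learning system often report gradients in a short floating-point format. When the rounding is deterministic and the rounding error is discarded, no processing of these reports recovers the optimal dimension-free guarantee. Randomizing the rounding does recover it, and one random rescaling of the loss per round is enough. The result is asymptotic and does not predict a slowdown on a particular data set.

## I. Introduction

Learning from distributed data requires gradients to be represented with few bits. A uniform quantizer erases small gradients, whereas a log-scale quantizer keeps them to a fixed relative accuracy. This property is central to quantized control [4], [5]. Doostmohammadian, Qureshi, Khalesi, Rabiee and Khan [1] use it in distributed gradient tracking. They observe numerically that the quantization level barely affects the convergence rate, and they ask for a theory covering general methods. We study the basic form of that question: can any method attain the optimal rate $LR^2/N^2$ of smooth convex minimization [2], [3] from log-quantized gradients?

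The existing literature usually replaces the quantizer by an arbitrary error of relative size $\rho$. Gradient descent tolerates such errors [10], [11]. Accelerated rates are known to survive when $\rho$ is polynomially small in the condition number or target accuracy [6]–[9]. The closest work is that of Vasin and Gasnikov [12], who derive lower bounds for this error model by potential theory. A lower bound for arbitrary errors does not apply to rounding, because a rounding error is determined by the gradient and cannot be chosen. Other lower bounds restrict the number of transmitted bits [13], [14], while here the number of gradients per round is arbitrary. To our knowledge, no bound stronger than the classical $LR^2/N^2$ was known for a fixed log-scale quantizer.

This paper makes three contributions. (i) We construct a smooth convex function whose gradients contain components that never change any coordinate's quantization cell, until the method has advanced far enough along a chain (Theorem 1). (ii) We deduce the lower bound
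$$F(\hat x)-F^*\ \ge\ c\,LR^2\,N^{-2+c\rho^2/\ln(e/\rho)}$$
for randomized methods on arbitrary networks (Theorem 2). (iii) Together with a known bound for unbiased gradients [17], this separates deterministic from stochastic rounding.

The construction starts from the smoothed maximum of affine functions [18]. Random embeddings against parallel and randomized methods go back to [19], [20]. Lemma 1 uses a multiscale argument in the spirit of [21].

Section II gives the model. Section III contains the construction, the proofs, and a discussion. Section IV concludes.

## II. Assumptions, Terminology, and Problem Statement

A network of $n$ nodes seeks to minimize
$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d .$$
We write $|\cdot|$ for the Euclidean norm. The class $\mathcal C_d(L,R)$ consists of the convex functions that are $L$-smooth (have $L$-Lipschitz gradient) and have a minimizer of norm at most $R$. The minimum value is $F^*$.

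**Assumption 1.** The quantizer $q:\mathbb R\to\mathbb R$ acts coordinatewise and has level $\rho\in(0,1]$, in the following sense. There is a set of *thresholds* $T\subset\mathbb R\setminus\{0\}$ such that any two thresholds of the same sign differ by a factor of at least $e^\rho$, and $q$ is constant on every interval that avoids $T_0=T\cup\{0\}$.

The quantizer of [1],
$$q_\rho(z)=\operatorname{sgn}(z)\exp\big(\rho\,[\ln|z|/\rho]\big),$$
where $[\cdot]$ is the nearest integer, satisfies this assumption. So does binary floating point with an $\ell$-bit significand and unlimited exponent, with $\rho=2^{-\ell-1}$, under nearest or directed rounding.

**Assumption 2.** In each of $N$ rounds the method chooses points $x_1,\dots,x_n$ and receives $q(\nabla f_i(x_i))$ for all $i$. It then outputs $\hat x$. Every query, and the output, is a measurable function of a random seed and all replies from earlier rounds, and has norm at most $\Lambda R$.

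The number $\Lambda\ge1$ may depend arbitrarily on $N$, $n$ and $\rho$, but not on $d$. The method knows $q$, $L$ and $R$.

### A. Role of the Network and the Quantizer

Assumption 2 lets the nodes share all replies instantly, so a lower bound applies to every fixed or switching topology. Our instances have $f_1=\dots=f_n=F$. Thus neither slow mixing nor heterogeneous data causes the loss.

The difficulty is that a coordinate close to a threshold reveals arbitrarily small changes in the gradient. A hidden component must therefore vanish on all such coordinates, for every query. Convexity gives the method some control over where these components vanish once they become visible, and it may use that control to hold many coordinates at thresholds. The construction must prevent this while keeping the function smooth.

## III. Rounded Gradients over Networks: Construction and Main Results

### A. Construction

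**Parameters.** Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. The letter $C$ denotes constants depending only on $\psi$. For an integer $J\ge0$, set
$$\varepsilon=10^{-6},\quad \theta=\varepsilon^{22},\quad \eta=\frac{\theta^2\rho}{4},\quad \mu=\frac{c_1}{\sqrt{\ln(e/\rho)}},\quad \delta=\mu\eta,\quad K=\lceil4/\delta^2\rceil,$$
$$\tau=4^{-J}/8,\qquad B=B_016^J,\qquad m=2^JB,\qquad \Delta=10Bm .$$
Here $c_1\le1/2$ is a sufficiently small positive constant and $B_0\ge2^{13}$ is a sufficiently large integer. Both are absolute. Note that $32/B\le\tau^2/4$.

**The tree.** For $0\le j\le J$, split $\{1,\dots,m\}$ into consecutive intervals of length $2^jB$. These are the *tree intervals* of level $j$, and those of level $0$ are *blocks*. The letters $I,I'$ always denote tree intervals. For $r\in\mathbb R^m$, write $r(I)=\sum_{s\in I}r_s$, and let $\bar r$ be the vector of block sums. For $I$ of level $j$, define
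$$\alpha_j=\Big(\frac{1+\delta^2}{2}\Big)^{j/2},\qquad g_I=\delta\alpha_j\,r(I),\qquad \tau_I=2^j\tau,$$
$$\sigma_I^2=\sum_{\text{blocks }I'\subseteq I}r(I')^2+\sum_{I'\subsetneq I}g_{I'}^2,\qquad h_I=\eta\sigma_I .$$
If $r$ is a probability vector, then $\sum_Ig_I\le4\delta\le1$.

**The signs.** List independent uniform signs in $m$ groups. Group $s$ begins with $K$ signs, whose sum divided by $\sqrt K$ is called $W_s$. It continues with one sign $w_I$ for each $I$ with $\max I=s$, in order of increasing level.

Let $\Omega$ be the resulting finite probability space, with $\langle X,Y\rangle=\mathbb E XY$ and norm $\|\cdot\|$. Let $\mathcal F_t$ be generated by the first $t$ groups. The *inner signs* of $I$ are those after group $\min I-1$ and before $w_I$. They are exactly the signs of $W_s$ for $s\in I$ and the signs $w_{I'}$ for $I'\subsetneq I$.

**The possible gradients.** Let $\mathcal K$ be the set of pairs $(r,b)$ in which $r$ is a probability vector and each $b_I$ is a function of the signs preceding $w_I$, satisfying
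$$0\le b_I\le g_I,\qquad \mathbb E[b_I\mid\mathcal F_{\min I-1}]\ge(1-\varepsilon)g_I-\tau_I. \tag{1}$$
This set is compact and convex. Define
$$P(r,b)=\sqrt B\sum_s r_sW_s+\sum_Ib_Iw_I ,$$
and let $M_I$ be the sum of the terms that precede $b_Iw_I$ in the ordering of the signs. Both $P$ and $M_I$ are linear in $(r,b)$. The terms are martingale differences, so
$$\|P\|^2=B|r|^2+\sum_I\|b_I\|^2 . \tag{2}$$
The terms $b_Iw_I$ are the ones that will be hidden.

**Avoiding thresholds.** For $h>0$, put
$$\chi(z,h)=\psi\Big(\frac{\rho z}{10h}\Big)\prod_{y\in T}\psi\Big(\frac{z-y}{h}\Big),\qquad \Theta_I=g_I\,\psi(2g_I/\tau)\,\chi(M_I,h_I),$$
with $\Theta_I=0$ when $g_I=0$. This is the value that $b_I$ should take while it is hidden.

If $\rho|z|<10h$, then $\chi$ vanishes near $(z,h)$. Otherwise, thresholds within $3h$ of $z$ are at least $7h$ apart, so there is at most one. Hence $\chi$ is smooth. Its partial derivatives of order $i=1,2$ are bounded by $Ch^{-i}$, and vanish unless $z$ belongs to
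$$\mathcal Z(h)=\{z:\ \rho|z|/10\in[h,2h]\ \text{ or }\ \operatorname{dist}(z,T)\in[h,2h]\}.$$

**The function.** For $1\le k\le2^J$, let $\mathcal A_k$ be the chain of tree intervals containing block $k$. Put $u_k=\sum_{l\ge k}\bar r_l$ and $u_{2^J+1}=0$. For $I$ of level $j$, put $\lambda_I=2^{-\lfloor j/K\rfloor}$. Define
$$D_k=\sum_{I\in\mathcal A_k}\lambda_I\|b_I-\Theta_I\|^2+\sum_{I\notin\mathcal A_k}\|b_I\|^2,$$
$$\Phi_k=6B\sum_s s\,r_s+B|r|^2+B|\bar r|^2+D_k+\sum_{l\le k}(Bu_l-2),\qquad \Phi=\max_k\Phi_k .$$
The hard function on $L^2(\Omega)$ is
$$H(X)=\max_{(r,b)\in\mathcal K}\ \big\{\langle X,P(r,b)\rangle-\Phi(r,b)\big\}. \tag{3}$$

On $\mathcal K$ we have $0\le D_k\le1$ and $0\le\Phi\le\Delta$. Call $k$ *active* if $\Phi_k=\Phi$. Comparing an active index with its neighbours gives
$$u_k>0,\qquad u_{k+1}\le3/B . \tag{4}$$

### B. Proof of the Lower Bound

We use three standard inequalities.

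- **Berry–Esseen.** The distribution function of $\sum g_iw_i$, for independent signs $w_i$, differs from that of the centred Gaussian with the same variance by at most $\max|g_i|/(\sum g_i^2)^{1/2}$.
- **Azuma–Hoeffding.** A sum of martingale differences bounded by constants $g_i$ has absolute value at least $a$ with probability at most $2\exp(-a^2/(2\sum g_i^2))$.
- **Doob.** A martingale satisfies $\mathbb E\max_{i\le j}M_i^2\le4\,\mathbb EM_j^2$.

The first lemma limits how well a martingale can be steered to the thresholds.

**Lemma 1.** *Let $w_1,\dots,w_p$ be independent uniform signs, let $g_i\ge0$ be constants with $\sigma^2=\sum g_i^2>0$, and let $b_i\in[0,g_i]$ depend only on $w_1,\dots,w_{i-1}$. Put $v_i=\sum_{l>i}g_l^2$. Suppose that $\max g_i\le\delta\sigma$ and*
$$\mathbb E\Big[\sum_{l>i}(g_l-b_l)^2\ \Big|\ w_1,\dots,w_i\Big]\le2\varepsilon v_i+\frac{\delta^2\sigma^2}{\varepsilon}\qquad(0\le i\le p). \tag{5}$$
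*For any real $z$, let $Z=z+\sum b_iw_i$. With probability at least $1-\varepsilon$, both $|Z|>\theta\sigma$ and $\operatorname{dist}(Z,T)>2\eta\sigma$.*

*Proof.* Rescale so that $\sigma=1$. Suppose that the points of a set $S$ are at least $s_0$ apart, where $s_0\le1$ and $\delta\le\theta s_0$. We claim that
$$\Pr[\operatorname{dist}(Z,S)\le\theta s_0]\le\varepsilon/2 . \tag{6}$$

For $0\le k\le22$, put $s_k=\varepsilon^ks_0$, and let $i_k$ be the first index with $v_{i_k}\le s_k^2$. Then $v_{i_k}\ge s_k^2-\delta^2$. Set
$$Z_k=z+\sum_{i\le i_k}b_iw_i,\qquad E_k=\{\operatorname{dist}(Z_k,S)\le10^4s_k\}.$$

Fix $k\ge1$, write $s=s_{k-1}$, and condition on the first $i_{k-1}$ signs. Note that $\delta\le\varepsilon s$. We have $Z_k=Z_{k-1}+G-D$, where $G=\sum g_iw_i$ and $D=\sum(g_i-b_i)w_i$, summed over $i_{k-1}<i\le i_k$. The variance of $G$ lies in $[s^2/2,s^2]$, and (5) gives $\mathbb ED^2\le3\varepsilon s^2$.

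On $E_k$, either $|D|>s/100$, or $|G|>3s$, or $G$ lies in one of at most seven specified intervals of length $0.04s$. By Chebyshev and Berry–Esseen, the conditional probability of $E_k$ is at most
$$0.03+\tfrac19+7(0.023+3\varepsilon)<\tfrac12 .$$
Thus $E_1,\dots,E_{22}$ all hold with probability at most $2^{-22}$.

If $\operatorname{dist}(Z,S)\le s_{22}$ but $E_k$ fails, then $|Z-Z_k|>9999s_k$. This has probability at most $9999^{-2}$. Since $2^{-22}+22\cdot9999^{-2}<\varepsilon/2$, (6) follows.

Apply (6) to $S=\{0\}$ with $s_0=1$, and to $S=\{y\in T:|y|\ge\theta/2\}$ with $s_0=\rho\theta/2$. In the second case $\theta s_0=2\eta$. When $|Z|>\theta$, every threshold within $2\eta$ of $Z$ belongs to this second set. ∎

**Lemma 2.** *For every $r\in\mathbb R^m$ and every $I$,*
$$|g_I|\le\delta\sigma_I,\qquad \sigma_I^2\le2^J|\bar r|^2 .$$
*For every nested family of tree intervals $I'\subseteq I$, we have $\sum g_{I'}^2\le16\delta^2\sigma_I^2$.*

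*Proof.* We show $\sigma_I\ge\alpha_j|r(I)|$ by induction on the level $j$. Equality holds for blocks. If $I$ has halves $I',I''$, then
$$\sigma_I^2\ge(1+\delta^2)\alpha_{j-1}^2\big(r(I')^2+r(I'')^2\big)\ge\alpha_j^2r(I)^2 .$$
By Cauchy–Schwarz, the terms $g_{I'}^2$ of level $i$ sum to at most $\delta^2(1+\delta^2)^i|\bar r|^2$. Hence $\sigma_I^2\le(1+\delta^2)^j|\bar r|^2$.

Extend a nested family to a chain $I_0\subset\dots\subset I_j=I$. Put $x_i=\alpha_ir(I_i)$ and $y_i=\alpha_{i-1}r(I_i\setminus I_{i-1})$. Then $x_i=\alpha_1(x_{i-1}+y_i)$, with $\alpha_1\le3/4$. The sets $I_0$ and $I_i\setminus I_{i-1}$ are disjoint tree intervals, so $x_0^2+\sum y_i^2\le\sigma_I^2$. Therefore $|x|\le\frac34|x|+\sigma_I$, which gives $|x|\le4\sigma_I$. ∎

The next lemma is the key property of $\mathcal K$. Whatever admissible values the earlier terms take, the next term can avoid the thresholds and remain admissible.

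**Lemma 3.** *Let $r$ be a probability vector, and suppose that (1) holds for every $I'\subsetneq I$. Then $b_I=\Theta_I$ satisfies (1).*

*Proof.* Clearly $0\le\Theta_I\le g_I$, so we may assume $g_I\ge\tau_I$. Condition on $\mathcal F_{\min I-1}$, and apply Lemma 1 to the inner signs of $I$, with $Z=M_I$. The signs of $W_s$ have the fixed coefficient $\sqrt{B/K}\,r_s$, and $w_{I'}$ has coefficient $b_{I'}\le g_{I'}$. Thus
$$\sigma^2=B\sum_{s\in I}r_s^2+\sum_{I'\subsetneq I}g_{I'}^2\ge\sigma_I^2 .$$
Each coefficient bound is at most $\delta\sigma$, by the choice of $K$ and Lemma 2.

To verify (5), condition also on an initial part of the inner signs. Consider the $I'\subsetneq I$ for which $w_{I'}$ has not been exposed. Those with an exposed inner sign form a nested family, so they contribute at most $16\delta^2\sigma^2$. For each other $I'$, (1) bounds the conditional expectation of $(g_{I'}-b_{I'})^2$ by
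$$g_{I'}(\varepsilon g_{I'}+\tau_{I'})\le2\varepsilon g_{I'}^2+\frac{\tau_{I'}^2}{4\varepsilon}.$$
Moreover, $\sum_{I'\subsetneq I}\tau_{I'}^2\le\tau_I^2\le g_I^2\le\delta^2\sigma^2$. Since $16+1/(4\varepsilon)\le1/\varepsilon$, (5) holds.

As $h_I\le\eta\sigma$, Lemma 1 gives $\chi(M_I,h_I)=1$ with conditional probability at least $1-\varepsilon$. On that event $\Theta_I=g_I$. ∎

**Lemma 4.** *As a function of $P(r,b)$, the function $\Phi$ is strongly convex on $\mathcal K$ with modulus $2^{-1-J/K}$.*

*Proof.* Dots denote derivatives along a segment in $\mathcal K$. Near any point, $\Phi$ is the maximum of the pieces active at that point. By (4), it suffices to prove
$$\ddot\Phi_k\ge2^{-1-J/K}\|\dot P\|^2\qquad\text{whenever }u_{k+1}\le4/B .$$
Fix such a $k$. Write $\mathcal A_k=\{I_0\subset\dots\subset I_J\}$, and abbreviate the subscript $I_j$ to $j$.

*Step 1: derivatives of one penalty.* Let $a_j=(g_j/h_j)^2$ if $g_j\ge\tau/2$ and $M_j\in\mathcal Z(h_j)$, and let $a_j=0$ otherwise. Lemma 2 gives $g_j\le\mu h_j$.

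Put $v=2^{J/2}|\dot{\bar r}|$. The map $r\mapsto\sigma_I$ is a Euclidean seminorm. Where $g_j>0$, Lemma 2 applied to $\dot r$ therefore gives
$$|\dot g_j|\le v,\qquad|\dot h_j|\le v,\qquad|\ddot h_j|\le v^2/h_j .$$
The function $\zeta(g)=g\psi(2g/\tau)$ satisfies $|\zeta'|\le C$ and $|g\zeta''|\le C$, and vanishes for $0\le g\le\tau/2$. The chain rule and the bounds on $\chi$ now give, pointwise on $\Omega$,
$$\dot\Theta_j^2+g_j|\ddot\Theta_j|\le C\big(a_j\dot M_j^2+v^2\big). \tag{7}$$
This estimate holds throughout $\mathcal K$. Since $|b_j-\Theta_j|\le g_j$, the second derivative of $\|b_j-\Theta_j\|^2$ is at least
$$\|\dot b_j\|^2-C\,\mathbb E[a_j\dot M_j^2]-Cv^2 . \tag{8}$$

*Step 2: few levels contribute at a given coordinate.* Divide the levels into batches according to the value of $\lfloor j/K\rfloor$. Fix a level $i$, and condition on the signs preceding $w_{I_i}$.

Let $j\ge i$ satisfy $g_j\ge\tau/2$. Each term of $M_j-M_i$ belongs to the chain, or to an index or interval to the right of block $k$. The squared bounds on its sign coefficients therefore sum to at most
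$$16\mu^2h_j^2+2Bu_{k+1}^2\le16\mu^2h_j^2+\tau^2/4\le17\mu^2h_j^2 .$$
By Azuma–Hoeffding, $|M_j-M_i|\ge h_j/2$ has conditional probability at most $2e^{-1/(136\mu^2)}$.

Outside that event, $a_j>0$ forces $h_j\in[2y/5,2y]$ for $y=\rho|M_i|/10$ or $y=\operatorname{dist}(M_i,T)$. For each of these two numbers, apply Lemma 2 to the largest level with $h_j$ in that range. The corresponding values $(g_j/h_j)^2$ sum to at most $400\mu^2$. Hence the conditional expectation of $\sum_{j\ge i}a_j$, with $j$ restricted to the batch of $i$, is at most
$$\kappa=800\mu^2+2K\mu^2e^{-1/(136\mu^2)}\le800c_1^2+\frac{160}{\theta^4\rho^2}\Big(\frac\rho e\Big)^{1/(136c_1^2)} .$$
The right side tends to zero with $c_1$, uniformly for $\rho\in(0,1]$.

*Step 3: summation.* We use the standard argument for the martingale Carleson embedding. Within a batch ending at level $l$, let $Y_j$ be the running maximum of $\dot M_j^2$, set to zero before the batch. With all sums restricted to the batch, Step 2 and Doob's inequality give
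$$\sum_j\mathbb E[a_j\dot M_j^2]\le\sum_i\mathbb E\Big[(Y_i-Y_{i-1})\sum_{j\ge i}a_j\Big]\le\kappa\,\mathbb EY_l\le4\kappa\|\dot M_l\|^2 .$$
Put
$$\mathcal E=B|\dot r|^2+\sum_{I\notin\mathcal A_k}\|\dot b_I\|^2+\sum_j\lambda_j\|\dot b_j\|^2 .$$
Only chain terms of level below $l$ occur in $\dot M_l$, and the weights halve from one batch to the next. Orthogonality therefore gives $\sum_j\lambda_j\mathbb E[a_j\dot M_j^2]\le8\kappa\mathcal E$. By (8),
$$\ddot\Phi_k\ge(1-8C\kappa)\mathcal E+\big(2B-C(J+1)2^J\big)|\dot{\bar r}|^2\ge\mathcal E/2,$$
once $c_1$ is small and $B_0$ is large. Finally, (2) gives $\mathcal E\ge2^{-J/K}\|\dot P\|^2$. ∎

**Theorem 1.** *The function $H$ is convex and $2^{1+J/K}$-smooth, with $\mathbb E\nabla H=0$ and $\|\nabla H\|^2\le B+1$. It has the following properties.*

*(a) There is $X^*$ with $\mathbb EX^*=0$, $H(X^*)\le-3\Delta$, and*
$$\|X^*\|=R_0:=6\Delta\,2^{J/2}(1+\delta^2)^{-(J+1)/2}.$$

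*(b) If $X$ is $\mathcal F_t$-measurable with $t<m$, then $H(X)\ge-\Delta$.*

*(c) For such $X$ and every $0\le\xi<\tau/2$, the function $q(\nabla H(X)+\xi)$ is $\mathcal F_{t+1}$-measurable.*

*Proof.* By Lemma 4, $H$ is the conjugate of a strongly convex function. It therefore has the stated smoothness, the maximizer in (3) is unique, and $\nabla H(X)$ equals $P$ at that maximizer. The remaining gradient properties follow from the definition of $P$ and (2).

(a) Let $r^\circ$ be uniform, let $g_I^\circ=g_I(r^\circ)$, and put $P^\circ=P(r^\circ,g^\circ)$. Summing (2) over levels gives
$$\|P^\circ\|^2=2^{-J}(1+\delta^2)^{J+1}.$$
For every probability vector $r$, we have $B\sum_sr_sr_s^\circ+\sum_Ig_Ig_I^\circ=\|P^\circ\|^2$, because $g_I^\circ$ is constant on each level. Also $\sum_I\tau_I^2\le4^{-J}/32$. Thus (1) gives, throughout $\mathcal K$,
$$\langle P^\circ,P\rangle\ge(1-\varepsilon)\|P^\circ\|^2-\|P^\circ\|\Big(\sum_I\tau_I^2\Big)^{1/2}\ge\tfrac12\|P^\circ\|^2 .$$
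Take $X^*=-6\Delta P^\circ/\|P^\circ\|^2$ and use $\Phi\ge0$.

(b) Put all mass on index $m$, and take $b_I=g_I$. Then $P$ involves only group $m$, so $\langle X,P\rangle=0$. Now use $\Phi\le\Delta$.

(c) Let $(r,b)$ be the maximizer. We first show that $r_s=0$ for $s\ge t+2$.

Suppose that $r_s=a>0$, and move this mass to index $t+1$. At most $2(J+1)$ values $g_I$ change, each by at most $a$. Where $g_I$ increases, add the increase to $b_I$. Where it decreases, scale $b_I$ in proportion. These changes preserve (1). All affected terms have signs after group $t$, so $\langle X,P\rangle$ is unchanged.

Along the segment describing this move, $\|\dot P\|\le2\sqrt B\,a$ and $|\dot{\bar r}|\le2a$. By (7) and $\sum g_I\le1$, each $D_k$ changes by at most $C\sqrt B\,a\le Ba$. The two quadratic terms of $\Phi_k$ increase by at most $4Ba$ in total, and no $u_l$ increases. The first term decreases by at least $6Ba$. Hence $\Phi$ decreases, contradicting optimality.

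Call $I$ *hidden* if $\max I\ge t+2$. We next show that $b_I=\Theta_I$ for every hidden $I$. In the order of the signs, replace each hidden $b_I$ by $\Theta_I$, evaluated after the preceding replacements. Call the result $b'$. Lemma 3 gives $(r,b')\in\mathcal K$, and again $\langle X,P\rangle$ is unchanged.

Let $k$ be active at $(r,b')$. Since $u_k>0$, block $k$ starts at an index at most $t+1$. Hence each hidden $I$ either contains block $k$ or lies to its right. In the second case, (4) gives $g_I\le3/B\le\tau/2$, so $b_I'=0$. Thus all hidden terms of $D_k$ vanish at $b'$. Its other terms are unchanged, because their signs precede all hidden signs. Consequently,
$$\Phi(r,b')=\Phi_k(r,b')\le\Phi_k(r,b)\le\Phi(r,b).$$
Uniqueness gives $b=b'$.

We have shown that $\nabla H(X)$ is an $\mathcal F_{t+1}$-measurable function plus the successive steps $\Theta_Iw_I$ for hidden $I$. Wherever such a step is nonzero,
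$$\Theta_I\le g_I,\qquad g_I>\tau/2,\qquad \operatorname{dist}(M_I,T_0)\ge h_I\ge2g_I .$$
The whole step therefore stays more than $\tau/2$ away from $T_0$. It does not change $q(\,\cdot+\xi)$, which proves (c). ∎

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $\rho\in(0,1]$, integers $N,n\ge1$, and $\Lambda\ge1$, there is a dimension $d$ such that the following holds. For all $L,R>0$, every quantizer satisfying Assumption 1, and every method satisfying Assumption 2, there is $F\in\mathcal C_d(L,R)$ for which, with $f_1=\dots=f_n=F$,*
$$\Pr\Big[F(\hat x)-F^*\ge c\,LR^2N^{-2+c\rho^2/\ln(e/\rho)}\Big]\ge\frac9{10}.$$

*Proof.* Choose the least $J\ge0$ with $m=B_032^J>N$. Then $m\le32B_0N$. The space $\Omega$ and all numerical parameters are independent of $T$.

*Step 1: a random instance.* Let $\xi$ be uniform on $[0,\xi_0]$, where $\xi_0=\min\{\tau/4,1/(\Lambda R_0)\}$. Take a function $\phi$ with
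$$\phi'(y)=\min\{1,\max\{0,3+y/\Delta\}\},$$
and put $H_\xi(X)=\phi(H(X)+\xi\,\mathbb EX)$. The inner function is $\sqrt\Delta$-Lipschitz. Hence $H_\xi$ is convex and $L_0$-smooth, where $L_0=3\cdot2^{J/K}$, and $X^*$ is a minimizer. Wherever $H(X)+\xi\mathbb EX\ge-2\Delta$,
$$\nabla H_\xi(X)=\nabla H(X)+\xi,\qquad H_\xi(X)-\min H_\xi\ge\Delta/2 . \tag{9}$$

Let $d$ be a large multiple of $|\Omega|$, to be fixed independently of $T$, $L$ and $R$. Independently of $\xi$, assign labels $\omega_1,\dots,\omega_d\in\Omega$ uniformly at random, subject to using every label equally often. Define $\Pi x(\omega)$ as the average of the coordinates of $x$ with label $\omega$. Then $\|\Pi x\|\le|x|/\sqrt d$. Set
$$\lambda=\frac{\sqrt d\,R_0}{R},\qquad a=\frac{L}{\lambda L_0},\qquad F(x)=\frac{LR^2}{L_0R_0^2}\,H_\xi(\lambda\Pi x).$$
Then $\partial_lF(x)=a\nabla H_\xi(\lambda\Pi x)(\omega_l)$, and $F$ is $L$-smooth. The vector with coordinates $X^*(\omega_l)/\lambda$ is a minimizer of norm $R$.

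Construct $H$ for the quantizer $z\mapsto q(az)$, which also satisfies Assumption 1. From now on, $q$ and $T$ refer to this rescaled quantizer, and queries are multiplied by $\lambda$. They then satisfy $|x|^2\le d\Lambda^2R_0^2$.

*Step 2: an ideal run.* Fix the seed of the method, and put $\Pi_tx=\mathbb E[\Pi x\mid\mathcal F_t]$. This averages $x$ over classes of coordinates whose labels agree in the first $t$ groups. In the *ideal run*, answer a query $x$ of round $t+1$ by
$$\Big(q\big(\nabla H(\Pi_tx)(\omega_l)+\xi\big)\Big)_{l=1}^d .$$
Regard the output as a query of round $N+1$ that receives no reply. By Theorem 1(c) and induction, the queries of round $t+1$ depend only on $\xi$ and the first $t$ groups of the labels.

Condition on these data. For such a query, $\Pi x(\omega)$ is the mean of $d/|\Omega|$ coordinates sampled without replacement from its class. Its variance is at most $|\Omega|/d$ times the mean square over that class. Therefore
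$$\mathbb E_{\rm labels}\|\Pi x-\Pi_tx\|^2\le\frac{|\Omega|\Lambda^2R_0^2}{d}. \tag{10}$$

*Step 3: the ideal replies have a margin.* For $0<\beta<1$, call an ideal round *clear* if all its unrounded values $\nabla H(\Pi_tx)(\omega)+\xi$ are more than $\beta$ away from $T_0$. These values lie in $[-V,V]$, where $V=\sqrt{|\Omega|(B+1)}+1$. Put
$$\nu=3+2\rho^{-1}\ln\big((V+1)/\beta\big).$$
The points of $[-V,V]$ within $\beta$ of $T_0$ have measure at most $4\nu\beta$. On the remaining points, $q$ takes at most $\nu+1$ values.

Fix the labels. Before any round, there are at most $(\nu+1)^{nN|\Omega|}$ histories consisting of clear rounds. Each history fixes the next queries, and hence the values $\nabla H(\Pi_tx)(\omega)$, since $H$ does not depend on $\xi$. A union bound shows that some round fails to be clear with probability at most
$$nN|\Omega|\,(\nu+1)^{nN|\Omega|}\,\frac{4\nu\beta}{\xi_0}.$$
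This tends to zero with $\beta$, because $\nu$ grows only logarithmically. Fix $\beta$ so that it is at most $1/20$.

*Step 4: the real run.* By (10) and Markov's inequality, we can fix $d$ so that, with probability at least $19/20$, all ideal queries and the output satisfy
$$\|\Pi x-\Pi_tx\|\le\min\Big\{\frac{\beta}{L_0\sqrt{|\Omega|}},\ \frac1{\sqrt\Delta}\Big\}.$$
Suppose that this holds and all rounds are clear. Theorem 1(b) gives
$$H(\Pi x)+\xi\,\mathbb E\Pi x\ge-\Delta-2\ge-2\Delta,$$
so (9) applies. Every real unrounded value is within $\beta$ of the ideal value, and so has the same quantization. By induction, the real and ideal runs coincide.

Thus, with probability at least $9/10$,
$$\frac{F(\hat x)-F^*}{LR^2}\ge\frac{\Delta}{2L_0R_0^2}=\frac{(1+\delta^2)^{J+1}\,2^{-J/K}}{2160\,m^2}\ge\frac{2^{3\delta^2J/4}}{2160\,m^2}.$$
Here we used $1+\delta^2\ge2^{\delta^2}$ and $1/K\le\delta^2/4$. Since $32^J>N/B_0$ and $m\le32B_0N$, the last expression is at least an absolute constant times $N^{-2+\delta^2/7}$. Finally, $\delta^2$ is an absolute constant times $\rho^2/\ln(e/\rho)$.

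The distribution of $F$ does not depend on the seed. Averaging over the seed therefore yields one instance with the stated probability. ∎

### C. Discussion

The following known estimate, a form of the result in [17], shows that the loss comes from the fixed thresholds.

**Proposition 1.** *Let $F\in\mathcal C_d(L,R)$. Suppose that, conditionally on the past, the reply $\hat g$ at $x$ has mean $\nabla F(x)$ and satisfies $\mathbb E|\hat g|^2\le2|\nabla F(x)|^2$. Then one node attains $\mathbb EF(x_N)-F^*\le8LR^2/N^2$.*

*Proof.* Put $a_t=t/(8L)$, $A_t=\sum_{i\le t}a_i$, and $x_0=z_0=0$. Query $y_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$, and set
$$x_t=y_t-\hat g_t/(2L),\qquad z_t=z_{t-1}-a_t\hat g_t .$$
Write $g=\nabla F(y_t)$, and let $x^*$ be a minimizer of norm at most $R$. Conditionally on the past, smoothness gives $\mathbb EF(x_t)\le F(y_t)-|g|^2/(4L)$. Convexity gives
$$A_t(F(y_t)-F^*)\le A_{t-1}(F(x_{t-1})-F^*)+a_t\langle g,z_{t-1}-x^*\rangle .$$
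Hence the expected increment of $A_t(F(x_t)-F^*)+\frac12|z_t-x^*|^2$ is at most $(a_t^2-A_t/(4L))|g|^2\le0$. The claim follows from $A_N\ge N^2/(16L)$. ∎

**Remark 1 (random rounding).** Unbiased rounding to the two neighbouring values of the grid of $q_\rho$ multiplies second moments by at most $\cosh^2(\rho/2)<2$. Proposition 1 applies, and its iterates obey a dimension-free bound as in Assumption 2. Theorem 2 therefore separates this rule from nearest and directed rounding by a power of $N$.

One random scalar per round also suffices. If $U$ is uniform on $[0,1]$, then $e^{-\rho U}q_\rho(e^{\rho U}z)$ has the distribution of $ze^{\rho(U-1/2)}$. After division by the constant $\mathbb Ee^{\rho(U-1/2)}$, it satisfies the hypotheses of Proposition 1.

**Remark 2 (precision).** For floating-point gradients, Theorem 2 shows that a guarantee within polylogarithmic factors of $LR^2/N^2$ requires at least $(\frac12-o(1))\log_2\log N$ significand bits. This holds with correct rounding and unlimited exponent range.

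**Remark 3 (scope).** The theorem concerns methods that see only rounded gradients. It does not cover nodes that also compute with their unrounded gradients, as in [1]. Such nodes can compensate for rounding errors, which permits acceleration [15], [16]. The constant $c$ obtained here is very small, and the dimension is very large.

## IV. Conclusions

### A. Concluding Remarks

Deterministic log-scale quantization of gradients, at any fixed precision, rules out the dimension-free rate $LR^2/N^2$. The loss is polynomial, and it persists with identical data at all nodes, unrestricted communication, and randomized queries. Randomizing the rounding removes it.

### B. Future Directions

The exact exponent for a given quantizer is not determined here. It would also be useful to obtain the separation in dimension polynomial in $N$. The strongly convex case needs a different argument: adding a quadratic to the hard function lets the method move individual coordinates across thresholds.
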